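# How Long Must a Seizure-Free Recording Be to Reveal Bistability? A Sharp Weak-Noise Threshold for Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bistable model of epilepsy, susceptibility to seizures is encoded in the region of attraction of a resting equilibrium. We ask how much seizure-free EEG is needed to learn about this region. We consider a complete network of $n$ identical oscillators whose additive coupling is weaker than their damping. The network is driven by white noise of small intensity $\varepsilon$, with $n$ and the recording length at most polynomial in $1/\varepsilon$. It is observed through a bounded number of electrodes that each average over a fixed fraction of the oscillators. We prove that the critical recording length has order $\min\{n^4\varepsilon^{-8},\varepsilon^{-16}\}$. Far below this length, every such bistable network is statistically indistinguishable from an explicit twin whose equilibrium is globally stable, however the electrode signals are processed. Far above it, samples of the network average determine the damping, nonlinearity and coupling, given $n$ and $\varepsilon$. They therefore determine the seizure threshold of each oscillator, although no seizure has been observed.

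## I. INTRODUCTION

Most EEG is recorded between seizures, so it would be valuable to infer from such recordings how far a brain is from seizing. Qin, El-Gazzar, Bassett, Pasqualetti and van Gerven [1] give this distance a precise meaning. They model each neuronal population as an oscillator with a stable equilibrium and a stable limit cycle, find its regions of attraction, and certify a ball of attraction for complete networks. They propose that these regions separate healthy from epileptic brains.

They also train a network of 64 oscillators on a *seizure-free* recording and observe seizure-like activity when the noise is raised. This suggests fitting the model to resting EEG and then reading off the region of attraction. However, resting activity stays near the equilibrium, far from the boundary of that region, and each electrode mixes many populations. In this paper, we determine how far any procedure of this kind can go for the network analyzed in [1].

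**Related work.** The bistable model goes back to [2], and its noise-induced transitions in networks are studied in [3], [4]. Later work uses it to design feedback that stabilizes the resting state or enlarges its region of attraction [5], [6]. These studies take the parameters as given. Identifiability from EEG has been examined numerically for another population model [7]. Limits on early-warning signals are studied in [8], [9]. They concern the approach to a local instability, which is already visible in the linearization. Inference for interacting diffusions usually assumes that individual units are observed (see, e.g., [12]).

Closest to our question are [10], [11], which show that spatial averaging makes nonlinear populations look linear. They do not determine the recording length needed to recover the nonlinearity, and we know of no earlier bound of this kind for bistable networks.

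We borrow several tools. Matching low-order moments to obtain a two-point lower bound is familiar from multi-reference alignment [13]. Wick ordering and expansion by Gaussian integration by parts come from constructive field theory [14], [15]. Removing known decay rates with a polynomial filter is the idea of Prony's method.

**Contribution.** We work in the weak-noise limit, under the assumptions of Section II. First, we construct for each bistable network a globally stable twin, and prove that their electrode signals cannot be distinguished in time $o(T_*)$, where

$$T_*:=\varepsilon^{-8}\left(\varepsilon^2+1/n\right)^{-4}\asymp\min\{n^4\varepsilon^{-8},\ \varepsilon^{-16}\}.$$

Second, we give an estimator that succeeds once the recording length is a large multiple of $T_*$. The bound is thus sharp jointly in $n$ and $\varepsilon$. In particular, the cost of averaging grows like $n^4$ only until $n\asymp\varepsilon^{-2}$. Beyond that size, bistability can still be read from the autocovariance.

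**Notation:** We identify $\mathbb C$ with $\mathbb R^2$. The operators $\nabla,\Delta$ are real, and $\partial,\bar\partial$ are the Wirtinger derivatives. Constants $K,c>0$ may change from line to line. They never depend on $\varepsilon$, $n$, $\omega$, the recording length or the electrodes, except through the fixed number $M$ below. For a random variable, $F=O(r)$ means $\|F\|_q\le K_qr$ for every finite $q$, and $\operatorname{sd}$ denotes standard deviation. Polynomials may involve conjugates. A polynomial is *tame* if its degree and coefficients are bounded by such constants. Colons denote Wick ordering [15].

## II. PROBLEM FORMULATION

We consider the network of [1], written in the variables $z_k=x_k+iy_k$ and driven by noise:

$$dz_k=\Big[\big(i\omega+f(|z_k|^2)\big)z_k+\frac Cn\sum_{\ell\ne k}z_\ell\Big]dt+\varepsilon\,dW_k,\qquad k=1,\dots,n. \tag{1}$$

Here $f(\eta)=\sigma+2ab\eta-b\eta^2$, $\omega>0$, and the $W_k$ are independent standard planar Brownian motions. The parameter $\theta=(\sigma,a,b,C)$ lies in

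$$\Theta_0:=\{\theta\colon a>0,\ b>0,\ |C|<-\sigma\}.$$

We call $\theta$ *bistable* if $\sigma+a^2b>0$. An isolated oscillator then has the region of attraction $|z_k|^2<a-\gamma_0$, where $\gamma_0=\sqrt{a^2+\sigma/b}$ [1, Theorem 1]. The next lemma, proved in the Appendix, describes the two situations that we wish to tell apart.

**Lemma 1.** Let $\theta\in\Theta_0$, $n\ge2$ and $\varepsilon=0$.

(i) If $\theta$ is bistable, the network has a Lyapunov stable compact set of periodic orbits on which $|z_k|^2\ge a+\gamma_0$ for all $k$. The origin attracts the ball

$$\|z\|^2<\nu:=a-\sqrt{a^2+(\sigma+|C|)/b}.$$

(ii) If $\sigma+a^2b+|C|<0$, the origin is globally exponentially stable.

The ball in (i) comes from the Lyapunov argument of [1, Theorem 3]. The radius printed there agrees with ours when $b=1$.

Fix an integer $M\ge17$. Throughout, $n$ and the recording length $T$ are integers with

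$$2\le n\le\varepsilon^{-M},\qquad 1\le T\le\varepsilon^{-M}. \tag{2}$$

The network starts from $z=0$ at time $-\varepsilon^{-2}$, so that it has settled by time $0$.

**Definition 1.** A *diffuse montage* is an orthogonal projection $\Pi\in\mathbb R^{n\times n}$ with $\Pi\mathbf 1=\mathbf 1$ and $\Pi_{kk}\le M/n$ for all $k$. The *recording* is the path $(\Pi z(t))_{0\le t\le T}$.

For example, divide the populations into groups of size at least $n/M$, and let each electrode report the average of one group. A lower bound for this recording also holds after any nonlinear readout, filtering, sampling or independent measurement noise.

Our aim is to find the order of $T$ at which the recording begins to separate the two cases of Lemma 1 and to determine $a-\gamma_0$ and $\nu$.

## III. NETWORKS AT REST

Define

$$\delta=\varepsilon^2,\quad \alpha=2ab,\quad s=|\sigma|+\frac Cn,\quad \lambda=s-C,\quad v=\frac1{n\lambda}+\frac{n-1}{ns}.$$

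The rescaled state $w=\varepsilon^{-1}e^{-i\omega t}z$ satisfies

$$dw=\big(-\Lambda w+\tfrac12\nabla H(w)\big)dt+dB, \tag{3}$$

where $B$ is a standard Brownian motion and

$$\Lambda=sI-\frac Cn\mathbf 1\mathbf 1^\top,\qquad H=\sum_kh(w_k),\qquad h(w)=\frac{\alpha\delta}2|w|^4-\frac{b\delta^2}3|w|^6 .$$

In this section, we also allow $h$ to contain a term $\beta|w|^2$ with $|\beta|\le K\delta^2$, which represents a small shift of $\sigma$.

Let $\theta$ range over a compact subset of $\Theta_0$, and choose $\kappa>0$ with $2\kappa\le|\sigma|-|C|$ on it. The eigenvalues $s,\lambda$ of $\Lambda$ satisfy

$$s\ge2\kappa,\qquad\lambda\ge2\kappa,\qquad 3s-\lambda=2|\sigma|+C(1+2/n)\ge4\kappa. \tag{4}$$

For $h=0$, the stationary solution of (3) is a Gaussian process $w^0$ with $\mathbb E|w_k^0|^2=v$. We denote its law by $\mathbb P^0$. All Wick orderings refer to this law.

We next remove the nonlinearity far from rest. Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\tilde h(w)=\chi(\delta|w|^2/\rho)h(w)$ and $\tilde H=\sum_k\tilde h(w_k)$. Since $\|\nabla^2\tilde h\|\le K(\rho+\delta^2)$, we can fix $\rho>0$ so small that, for small $\delta$,

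$$\|\nabla^2\tilde h\|\le\kappa,\qquad|\nabla\tilde h(w)|\le K\delta(1+|w|)^3 . \tag{5}$$

The *confined process* is the stationary solution of (3) with $\tilde H$ in place of $H$. It is reversible with respect to $\pi\propto\exp(-w^*\Lambda w+\tilde H)$. Its law is invariant under permutations and under a common rotation of the $w_k$.

**Lemma 2.** Assume (2) and let $\varepsilon$ be small.

(i) On $[0,T]$, the laws of $w$ and of the confined process are within total variation distance $e^{-c/\delta}$. Under either law, $\delta|w_k(t)|^2<\rho$ for all $k,t$ outside an event of probability $e^{-c/\delta}$.

(ii) Under $\pi$, $\|F-\mathbb EF\|_q\le K_q\|\nabla F\|_q$ for $q\ge2$. In particular, $w_k=O(1)$.

(iii) If $F,G$ depend on the confined process in two time intervals at distance $d$, then $|\operatorname{Cov}(F,G)|\le e^{-\kappa d}\operatorname{sd}(F)\operatorname{sd}(G)$.

(iv) The confined process can be coupled with $w^0$ so that $w_k(t)-w_k^0(t)=O(\delta)$.

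The proof is in the Appendix. Since $\rho$ can be any small constant, (i) says that the recording is seizure-free with overwhelming probability.

Part (i) also lets us replace $\tilde h$ by $h$ in expressions that are polynomial in $w$, $\tilde h$ and its derivatives. The two versions agree outside the exceptional event, and their moments are bounded by powers of $1/\delta$. By Hölder's inequality, the error is $O(e^{-c/\delta})$.

## IV. SHORT RECORDINGS

### A. Indistinguishable twins

For $u\ge0$, define the *twin* $\theta_u$ by keeping $C$ and $\omega$ and setting

$$b_u=b+u,\qquad 2a_ub_u=\alpha+6v\delta u,\qquad\sigma_u=\sigma-6v^2\delta^2u+6\alpha v^4\delta^3u. \tag{6}$$

As $\varepsilon\to0$, we have $\sigma_u\to\sigma$ and $a_u^2b_u\to a^2b^2/(b+u)$. By Lemma 1, the twin is globally stable for small $\varepsilon$ whenever

$$b+u>\frac{a^2b^2}{|\sigma|-|C|}. \tag{7}$$

**Theorem 1 (Indistinguishability).** *Fix $\theta\in\Theta_0$ and $\bar u>0$. There are $K,c,\varepsilon_0>0$ such that the following hold for $\varepsilon<\varepsilon_0$, $u\in[0,\bar u]$ and all $n,T$ satisfying (2).*

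*(i) For every diffuse montage, the laws of the recording under $\theta$ and $\theta_u$ are within total variation distance*

$$Ku\sqrt{T/T_*}+e^{-c/\varepsilon^2}.$$

*(ii) The laws of the full trajectory $(z(t))_{0\le t\le T}$ are within total variation distance $Ku\,\varepsilon^4\sqrt{nT}+e^{-c/\varepsilon^2}$.*

The corrections in (6) hide the change in $b$ from the low-order statistics of the recording. Informally, what remains has size at most $\delta^2/n^2$ in sixth-order statistics, $\delta^3/n$ in fourth-order statistics, and $\delta^4$ in the autocovariance. The proof shows that no other functional of the recording does better.

### B. Removing the hidden populations

We keep $\Lambda$ fixed and place the whole change (6) in $h$. Since

$${:}|w_k|^6{:}=|w_k|^6-9v|w_k|^4+18v^2|w_k|^2-6v^3,$$

the twin corresponds to

$$h_u=h+u\Big(-\frac{\delta^2}3\big({:}|w|^6{:}+6v^3\big)+6\alpha v^4\delta^3|w|^2\Big). \tag{8}$$

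Let $\mathbb P_u$ be the law of its confined process on $[0,T]$. Define $\mathcal L_0=-\frac12\Delta+\Lambda w\cdot\nabla$ and

$$\mathcal TF=\tfrac12F(w(0))+\tfrac12F(w(T))+\tfrac12\int_0^T\mathcal L_0F(w(t))\,dt .$$

Girsanov's theorem and Itô's formula give

$$\frac{d\mathbb P_u}{d\mathbb P^0}\propto e^{\tilde V},\qquad\tilde V=\mathcal T\tilde H_u-\frac18\int_0^T\|\nabla\tilde H_u\|^2dt .$$

The functional $\tilde V$ grows at most linearly in $\sup_t\|w(t)\|$, so we may differentiate under the expectation. For bounded $\Phi$,

$$\frac d{du}\mathbb E_u\Phi=\operatorname{Cov}_u(\Phi,\partial_u\tilde V). \tag{9}$$

Let $V$ be the same functional with $H_u$ in place of $\tilde H_u$. It is a polynomial in $\delta$, and we write $V=\sum_{j\ge1}\delta^jV_j$ and $\partial_uV=\sum_{j\ge2}\delta^jS_j$. With $\eta_k=|w_k|^2$, and up to additive constants, (8) yields

$$V_1=\frac\alpha2\,\mathcal T\sum_k\eta_k^2,\qquad S_2=-\frac13\,\mathcal T\sum_k{:}|w_k|^6{:}\,, \tag{10}$$

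$$S_3=6\alpha v^4\,\mathcal T\|w\|^2+\alpha\sum_k\int_0^T\big(\eta_k^4-6v\eta_k^3+6v^2\eta_k^2\big)dt . \tag{11}$$

Split $w$ into the observed part $m=\Pi w$ and the hidden part $\xi=w-m$. The average $m_0:=\frac1n\sum_kw_k$ is a function of $m$. Put $y_k=\sqrt n\,m_k$ for $0\le k\le n$. Each $y_k$ is a centered linear function with bounded gradient, so $y_k=O(1)$ by Lemma 2(ii).

Because $\Pi$ commutes with $\Lambda$, the processes $m$ and $\xi$ are independent under $\mathbb P^0$. For $x=(k,t)$ and $x'=(\ell,t')$,

$$\Gamma(x,x'):=\mathbb E^0\big[\xi_k(t)\bar\xi_\ell(t')\big]=(I-\Pi)_{k\ell}\,\frac{e^{-s|t-t'|}}s .$$

Since $|\Pi_{k\ell}|\le M/n$, the matrix $I-\Pi$ has bounded absolute row sums.

A *cluster* is a functional of the form

$$D=\sum_{k_1,\dots,k_r}\int\prod_{\{i,j\}\in E}\Gamma(x_i,x_j)\prod_{i=1}^rp_i(x_i)\;\tau_1(dt_1)\cdots\tau_r(dt_r),\qquad x_i=(k_i,t_i),$$

with the following ingredients:

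- $E$ is a connected multigraph of bounded size on $\{1,\dots,r\}$, with loops allowed.
- Each $\tau_i$ is Lebesgue measure on $[0,T]$ or a unit mass at $0$ or $T$.
- Each $p_i(x_i)$ is a tame polynomial in $\xi_{k_i}(t_i),y_{k_i}(t_i),y_0(t_i)$, whose coefficients may depend on $k_i$.

Let $\mathcal K$ be the class of sums of boundedly many clusters.

**Lemma 3.** Every $D\in\mathcal K$ satisfies $\mathbb E_u|D|\le KnT$ and $\operatorname{sd}_u(D)\le Kn\sqrt T$.

*Proof.* It suffices to treat one cluster. Keep a spanning tree of $E$ and bound the other edges by constants. The product of the $p_i$ has bounded moments. Summing and integrating over a leaf of the tree costs a constant, and the root costs $nT$. This gives the first bound.

For the second, let $l(x)$ be the sum of $|t_i-t_j|$ over the tree. By Lemma 2(iii), the products of the $p_i$ at two configurations $x,x'$ have covariance at most

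$$K\exp\big(-\kappa|t_1-t_1'|+\kappa l(x)+\kappa l(x')\big).$$

The tree edges decay at rate $s\ge2\kappa$, so they absorb the last two terms. Removing leaves as before, we obtain $\operatorname{Var}_u(D)\le Kn^2T$. $\square$

**Lemma 4.** For every fixed $N\ge3$, there are functionals $Z_2,\dots,Z_N$ of $m$, each a constant plus an element of $n^{-1}\mathcal K$, such that

$$\mathbb E_u[\Phi\,\partial_u\tilde V]=\sum_{j=2}^N\delta^j\,\mathbb E_u[\Phi Z_j]+O(\delta^{N+1}nT) \tag{12}$$

uniformly over measurable $\Phi=\Phi(m)$ with $|\Phi|\le1$. Moreover,

$$Z_2=\mathbb E^0[S_2\mid m],\qquad Z_3=\mathbb E^0[S_3\mid m]+\operatorname{Cov}^0(S_2,V_1\mid m). \tag{13}$$

*Proof.* We have $(\Lambda w)_k=sw_k-Cm_0$. Hence each $V_j$ and $S_j$ is a sum of one-vertex clusters whose monomials have bounded coefficients and even total degree in $\xi_k,m_k,m_0$.

Let $\partial_x$ be the derivation that sends $\bar\xi(x')$ to $\Gamma(x,x')$ and annihilates $\xi(x')$, $m$ and $\bar m$. Conditionally on $m$, the functional $\tilde V$ and its derivative in $\xi$ are bounded. Gaussian integration by parts therefore gives, for every monomial $G$,

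$$\mathbb E_u[\Phi\,\xi(x)G]=\mathbb E_u\big[\Phi\,(\partial_xG+G\,\partial_x\tilde V)\big]. \tag{14}$$

The conjugate identity holds for $\bar\xi(x)$. No derivative falls on $\Phi$. By Lemma 2(i), we may replace $\tilde V$ by $V$ in (14) and on the left of (12), with an exponentially small error.

Start from $\partial_uV$, and apply (14) to any term that contains a hidden factor and has order at most $N$ in $\delta$. The term $\partial_xG$ replaces two hidden factors by an edge. The term $G\,\partial_xV$ attaches a new vertex by an edge and raises the order in $\delta$. Both operations preserve connectedness and the evenness of the total degree.

Each step raises the order, or keeps it and lowers the number of hidden factors. The procedure therefore stops after boundedly many steps. By Lemma 3, the terms of order above $N$ contribute $O(\delta^{N+1}nT)$. The other terms contain no hidden factor, and they define the $Z_j$. Each of them is constant or contains at least two factors $m_k=n^{-1/2}y_k$ or their conjugates. This proves (12).

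The same steps are valid for formal power series in $\delta$ under $\mathbb E^0[\,\cdot\,e^V\mid m]$. Hence

$$\mathbb E^0[\partial_uV\,e^V\mid m]=\Big(\sum_j\delta^jZ_j\Big)\mathbb E^0[e^V\mid m]\pmod{\delta^{N+1}} .$$

Comparing the coefficients of $\delta^2$ and $\delta^3$ gives (13). $\square$

### C. Cancellation of the leading terms

The next lemma uses the exact coefficients in (6).

**Lemma 5.** Up to additive constants, $Z_2\in n^{-3}\mathcal K$ and $Z_3\in n^{-2}\mathcal K$.

*Proof.* The binomial formula for Wick products reads

$${:}|w_k|^{2j}{:}=\sum_{p,q=0}^j\binom jp\binom jq\,{:}\xi_k^p\bar\xi_k^q{:}\;{:}m_k^{j-p}\bar m_k^{j-q}{:}\,. \tag{15}$$

A term of *hidden degree* $d=p+q$ carries the factor $n^{-(2j-d)/2}$ times a tame polynomial in $y_k$.

The operator $\mathcal L_0$ preserves this structure. It acts separately on functions of $\xi$ and of $m$. It multiplies ${:}\xi_k^p\bar\xi_k^q{:}$ by $ds$, and it sends $F(y_k)$ to $-\frac12n\Pi_{kk}\Delta F+(sy_k-Cy_0)\cdot\nabla F$.

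Conditioning on $m$ keeps only the terms with $d=0$. Thus, up to a constant,

$$Z_2=-\tfrac13\mathcal T\sum_k{:}|m_k|^6{:}\ \in n^{-3}\mathcal K .$$

For $Z_3$, write $\equiv$ for equality modulo constants and $n^{-2}\mathcal K$, and let $Q=\sum_{k=1}^n|m_k|^2$. Both $\Gamma(x,x)$ and $1/s$ equal $v+O(1/n)$. We may therefore replace them by $v$ in any term that already contains two observed factors.

For a circular complex Gaussian $\zeta$ of variance $v$, the coefficient of $|m_k|^2$ in $\mathbb E|\zeta+m_k|^{2j}$ is $j\cdot j!\,v^{j-1}$. Since $96-6\cdot18+6\cdot4=12$, (11) gives

$$\mathbb E^0[S_3\mid m]\equiv6\alpha v^4\,\mathcal TQ+12\alpha v^3\int_0^TQ\,dt. \tag{16}$$

To compute the covariance in (13), expand $S_2$ and $V_1$ by (15), using $|w_k|^4={:}|w_k|^4{:}+4v\,{:}|w_k|^2{:}+2v^2$. Only terms of equal hidden degree $d\in\{1,2,3,4\}$ are correlated. They produce two-vertex clusters with $d$ parallel edges. For $d=1,2,3$, the accompanying factors are at most $n^{-5/2}n^{-1/2}$, $n^{-2}$ and $n^{-3/2}n^{-1/2}$, respectively. These terms are all $\equiv0$.

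The part of $V_1$ with $d=4$ is $\frac\alpha2\mathcal TX$, where $X=\sum_\ell{:}|\xi_\ell|^4{:}$. The only part of $S_2$ correlated with it is $-3\,\mathcal T\sum_k{:}|\xi_k|^4{:}\;{:}|m_k|^2{:}$. For every $t\in[0,T]$,

$$\tfrac12e^{-4st}+\tfrac12e^{-4s(T-t)}+2s\int_0^Te^{-4s|t-t'|}dt'=1 .$$

Consequently,

$$\mathbb E^0\big[{:}|\xi_k(t)|^4{:}\;\mathcal TX\big]=4s^{-4}\sum_\ell\big((I-\Pi)_{k\ell}\big)^4=4v^4+O(1/n),$$

and this value does not depend on $t$. Since $\frac12\mathcal L_0$ multiplies ${:}|\xi_k|^4{:}$ by $2s$, we arrive at

$$\operatorname{Cov}^0(S_2,V_1\mid m)\equiv-6\alpha v^4\Big(\mathcal TQ+2s\int_0^TQ\,dt\Big).$$

As $sv=1+O(1/n)$, this cancels (16). $\square$

*Proof of Theorem 1.* **Case (i):** Take $N=M+3$, so that $\delta^{N+1}nT\le\delta^4$. Apply (12) to $\Phi$ and to $1$, and substitute in (9). By Cauchy–Schwarz and Lemmas 3–5,

$$\Big|\frac d{du}\mathbb E_u\Phi\Big|\le\sum_{j=2}^N\delta^j\operatorname{sd}_u(Z_j)+K\delta^4\le K\sqrt T\Big(\frac{\delta^2}{n^2}+\frac{\delta^3}n+\delta^4\Big)\le K\sqrt{T/T_*}.$$

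Integrate in $u$, take the supremum over $\Phi(m)$, and apply Lemma 2(i).

**Case (ii):** The functional $\partial_u\tilde V$ is a sum of three terms $\int F(w(t))\,\tau(dt)$ with $\|\nabla F\|_2\le K\delta^2\sqrt n$. By Lemma 2(ii) and (iii), its standard deviation is at most $K\delta^2\sqrt{nT}$. We conclude in the same way from (9), now with $\Phi=\Phi(w)$. $\square$

## V. LONG RECORDINGS

We now show that the order $T_*$ cannot be increased. The estimator uses only the network average, which every diffuse montage provides.

**Theorem 2 (Recovery).** *Let $\Theta\subset\Theta_0$ be compact. There is an estimator $\hat\theta$, depending only on $\Theta$, $n$, $\varepsilon$ and the samples $\sum_kz_k(t)$ for $t=0,1,\dots,T$, with the following property. For every $\zeta>0$, there are $K,\varepsilon_0>0$ such that*

$$\sup_{\theta\in\Theta,\ \omega>0}\mathbb P\big(\|\hat\theta-\theta\|>\zeta\big)\le\zeta$$

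*whenever $\varepsilon<\varepsilon_0$, (2) holds and $T\ge KT_*$.*

For the confined process, put $Y=n^{-1/2}\sum_kw_k$ and $R(t)=\mathbb E[Y(t)\bar Y(0)]$. Let $-\mathcal L$ be its generator, which is self-adjoint on $L^2(\pi)$. If $\mu$ is the spectral measure of $\mathcal L$ at $Y$, then $R(t)=\int e^{-tx}\mu(dx)>0$. Define

$$\Psi(\theta)=\big(R(0),\dots,R(7),\ \mathbb E|Y|^4,\ \mathbb E|Y|^6\big).$$

**Lemma 6.** Consider sequences $\delta\to0$, $n$ satisfying (2), and $\theta,\theta'\in\Theta$. If

$$\|\Psi(\theta)-\Psi(\theta')\|=o\big(\delta^2(\delta+1/n)^2\big),$$

then $\theta-\theta'\to0$.

*Proof of Theorem 2.* The samples give $e^{i\omega t}Y(t)$. Form the empirical averages corresponding to the entries of $\Psi$, and let $\hat\Psi$ be the vector of their moduli. Taking moduli removes $\omega$. For the confined process, Lemma 2(ii) and (iii) give $\mathbb E\|\hat\Psi-\Psi(\theta)\|^2\le K/T$.

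Let $\hat\theta$ minimize $\|\hat\Psi-\Psi(\cdot)\|$ over $\Theta$ to within $T^{-1/2}$. Then $\mathbb E\|\Psi(\hat\theta)-\Psi(\theta)\|^2\le K/T$. By Lemma 6, there is $c>0$ such that, for small $\varepsilon$, $\|\theta-\theta'\|>\zeta$ implies $\|\Psi(\theta)-\Psi(\theta')\|\ge cT_*^{-1/2}$. Chebyshev's inequality and Lemma 2(i) complete the proof. $\square$

*Proof of Lemma 6.* Passing to a subsequence, we may assume that $\theta$ and $\theta'$ converge, that $n$ is constant or tends to infinity, and that $n\delta$ is bounded or tends to infinity. In limiting statements, parameters stand for their limits. Primes refer to $\theta'$. We compute powers of $\mathcal L$ with $h$ in place of $\tilde h$ and omit the exponentially small errors.

**Step 1: Collective variables.** For a tame polynomial $p$ in one complex variable, write

$$\langle p\rangle=\frac1n\sum_kp(w_k),\qquad[p]=\sqrt n\big(\langle p\rangle-\mathbb Ep(w_1)\big).$$

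Lemma 2(ii) gives $[p]=O(1)$. With the one-oscillator operator $\mathcal D=-\frac12\Delta+(sw-\frac12\nabla h)\cdot\nabla$, the chain rule gives

$$\mathcal L[p]=\sqrt n\,\langle\mathcal Dp\rangle-C\big(Y\langle\partial p\rangle+\bar Y\langle\bar\partial p\rangle\big). \tag{17}$$

Let $e_j=|w|^{2j}w$, so that $Y=[e_0]$ and

$$\mathcal De_j=(2j+1)\big(se_j-\alpha\delta e_{j+1}+b\delta^2e_{j+2}\big)-2j(j+1)e_{j-1}. \tag{18}$$

If $p$ is a combination of the $e_j$, rotation invariance turns (17) into

$$\mathcal L[p]=[\mathcal Bp]-Cn^{-1/2}G_p, \tag{19}$$

where $\mathcal Bp=\mathcal Dp-C\,(\mathbb E\partial p)\,e_0$ and $G_p=Y[\partial p]+\bar Y[\bar\partial p]$. In particular,

$$\mathcal LY=\lambda Y+\delta[p_*],\qquad p_*:=-\alpha e_1+b\delta e_2 . \tag{20}$$

Since $\mathbb E[\bar Y\mathcal LY]=\frac12\mathbb E\|\nabla Y\|^2=1$, we obtain $R(0)=1/\lambda+O(\delta)$. Hence $\lambda=\lambda'$ in the limit.

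Define the Hermite polynomials $p_3=e_1-\frac2se_0$ and $p_5=e_2-\frac6se_1+\frac6{s^2}e_0$. We claim that, if $n\to\infty$, then for $j=3,5$,

$$(\mathcal L-js)[p_j]=o(1),\qquad\|[p_3]\|_2^2\to2s^{-3},\qquad\|[p_5]\|_2^2\to12s^{-5}. \tag{21}$$

By Lemma 2(iv), the moments of $w_1$ converge to those of a circular Gaussian of variance $1/s$. Thus $\mathbb E\partial p_j\to0$, and the first claim follows from (18) and (19). The norms then follow from $\mathbb E\big[\overline{[p_j]}\,\mathcal L[p_j]\big]=\frac12\mathbb E|\nabla p_j(w_1)|^2$.

**Step 2: Recovering $s$ and $\alpha$.** Put $\lambda_0=\lambda-2\alpha v\delta$. By (20),

$$\delta^{-1}(\mathcal L-\lambda_0)Y=-\alpha[e_1-2ve_0]+O(\delta).$$

It follows that

$$\delta^{-2}(x-\lambda_0)^2\mu(dx)\to\alpha^2\mu_3\quad\text{weakly}, \tag{22}$$

where $\mu_3$ places the limits of the masses

$$\frac2{n^2\lambda^3},\qquad\frac{6(n-1)}{n^2\lambda s^2},\qquad\frac{2(n-1)(n-2)}{n^2s^3}$$

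at $3\lambda$, $\lambda+2s$ and $3s$, respectively. For $n\to\infty$, this follows from (21). For constant $n$, Lemma 2(iv) and Wick's formula show that the autocovariance of $[e_1-2ve_0]$ converges to $\frac2n\sum_{k,\ell}\big((\Lambda^{-1}e^{-t\Lambda})_{k\ell}\big)^3$, which is the Laplace transform of $\mu_3$.

By (4), a small closed interval $I$ around $\lambda$ has $\mu_3(I)=0$. Cauchy–Schwarz on $I$, together with $\mu(I^c)=O(\delta^2)$, gives $\int(e^{-x}-e^{-\lambda_0})\,d\mu=o(\delta)$. Thus $R(1)/R(0)=e^{-\lambda_0}+o(\delta)$. For $j=0,\dots,5$, (22) now implies

$$\delta^{-2}\int e^{-jx}\Big(e^{-x}-\frac{R(1)}{R(0)}\Big)^2d\mu\ \longrightarrow\ \alpha^2\int e^{-jx}\Big(\frac{e^{-x}-e^{-\lambda}}{x-\lambda}\Big)^2d\mu_3 .$$

The left side is $\delta^{-2}$ times a smooth function of $R(0),\dots,R(7)$. These values agree to $o(\delta^2)$ for $\theta$ and $\theta'$, so the limits agree. The measure $\alpha^2\mu_3-\alpha'^2\mu_3'$ has at most six atoms, so it vanishes by the Vandermonde determinant.

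The convex hull of the support of $\mu_3$ has endpoints $3\lambda$ and $\lambda+2s$ if $n=2$. It has endpoints $3\lambda$ and $3s$ for constant $n\ge3$, and it is $\{3s\}$ if $n\to\infty$. In each case $s=s'$, and the total mass then gives $\alpha=\alpha'$. Hence also $C=C'$ and $\sigma=\sigma'$. It remains to show that $b=b'$.

**Step 3: Recovering $b$ when $n\delta$ is bounded.** The joint cumulant of $Y,Y,Y,\bar Y,\bar Y,\bar Y$ is

$$c_6=\mathbb E|Y|^6-9\,\mathbb E|Y|^4\,\mathbb E|Y|^2+12\,(\mathbb E|Y|^2)^3.$$

Let $c_6(t)$ be its value under $\pi_t\propto\exp(-w^*\Lambda w+t\tilde H)$, for $0\le t\le1$. Its $j$th derivative is the joint cumulant of the same six variables and $j$ copies of $\tilde H$. Lemma 2(ii) holds for each $\pi_t$, with the same proof. By (5), this derivative is therefore $O\big((\delta\sqrt n)^j\big)=O(\delta^{j/2})$. The Taylor polynomial of degree eight at $t=0$ thus approximates $c_6$ to within $O(\delta^{9/2})=o(\delta^2/n^2)$.

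At $t=0$, the measure is Gaussian, and we may replace $\tilde H$ by $H$. The cumulants are then sums over connected Wick pairings [15]. Each of the six variables must be paired with a factor from a copy of $H$, which contributes $\lambda^{-1}n^{-1/2}$. The copies of $H$ are connected to each other by entries of $\Lambda^{-1}$. This matrix has bounded absolute row sums, so the sum over their indices is $O(n)$. A pairing of order $\delta^j$ therefore contributes $O(\delta^j/n^2)$.

There is no connected pairing of order below $\delta^2$. At order $\delta^2$, one sextic term contributes $-\frac b3\cdot36\,\lambda^{-6}n^{-2}$. Two quartic terms joined by one edge contribute $\frac12(\frac\alpha2)^2\cdot8\cdot36\,\lambda^{-7}n^{-2}$, since $\mathbf 1^\top\Lambda^{-1}\mathbf 1=n/\lambda$. Hence

$$c_6=\frac{12\,\delta^2}{n^2\lambda^6}\Big(\frac{3\alpha^2}\lambda-b+o(1)\Big).$$

By hypothesis, $c_6-c_6'=o(\delta^2/n^2)$, so $b=b'$.

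**Step 4: Recovering $b$ when $n\delta\to\infty$.** We isolate the component of $R$ that decays at rate $5s$. Put $g=3\alpha^2+2sb>0$. By (18), modulo a bounded multiple of $e_0$ and $\delta^2$ times a tame polynomial,

$$(\mathcal B-3s)p_*=\delta g\,e_2-12b\delta\,e_1 .$$

Express $e_2$ through $p_5$, and $e_1$ through $p_*$. This gives bounded real numbers $\beta_0,\beta_1$ and a tame combination $r$ of the $e_j$ such that

$$\mathcal Bp_*=(3s+\delta\beta_1)p_*+\beta_0e_0+\delta g\,p_5+\delta^2r .$$

Let $q_2(x)=(x-\lambda)(x-3s-\delta\beta_1)-\delta\beta_0$. By (19) and (20),

$$q_2(\mathcal L)Y=\delta^2g\,[p_5]+\delta^3[r]-C\delta n^{-1/2}G_{p_*}. \tag{23}$$

The last term may dominate the first, so we filter it out as well. We claim that

$$(\mathcal L-\lambda-2s)G_{p_*}=O(\delta+n^{-1/2}). \tag{24}$$

Let $p$ be $\partial p_*$ or $\bar\partial p_*$. Then $(\mathcal D-2s)p$ is a constant plus $\delta$ times a tame polynomial. The polynomials $\partial p$ and $\bar\partial p$ are odd, so their averages are $O(n^{-1/2})$. By (17), $(\mathcal L-2s)[p]$ is a constant plus $O(\delta+n^{-1/2})$. Since it has mean zero, it is $O(\delta+n^{-1/2})$. Moreover,

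$$\mathcal L(Y[p])=(\mathcal LY)[p]+Y\mathcal L[p]-2\langle\bar\partial p\rangle,$$

and the analogous identity holds for $\bar Y[p]$. Together with (20), this proves (24).

Put $q(x)=(x-\lambda-2s)q_2(x)$. Since $\delta/n=o(\delta^2)$, equations (21), (23) and (24) give

$$q(\mathcal L)Y=\delta^2\big(g(3s-\lambda)[p_5]+o(1)\big).$$

Thus $\delta^{-4}q^2\mu$ converges weakly to a mass $12g^2(3s-\lambda)^2s^{-5}$ at $5s$. By (4), the roots $x_1,x_2,x_3$ of $q$ are real for small $\delta$, and their limits $\lambda$, $3s$, $\lambda+2s$ differ from $5s$. Every small interval around $5s$ therefore has $\mu$-mass $\delta^4(J+o(1))$, where

$$J=\frac{3\,(3\alpha^2+2sb)^2}{s^7(5s-\lambda)^2}.$$

Finally, let $\phi(x)=\prod_i(e^{-x}-e^{-x_i})^2$. The ratio $\phi/q^2$ is bounded and continuous on $[0,\infty)$, and it converges uniformly. Using this for $\mu$, and only $\phi\ge0$ for $\mu'$, we obtain

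$$\int\phi\,d\mu=\delta^4\big(\phi(5s)J+o(1)\big),\qquad\int\phi\,d\mu'\ge\delta^4\big(\phi(5s)J'+o(1)\big).$$

The two integrals are the same bounded linear combination of $R(0),\dots,R(6)$ and of $R'(0),\dots,R'(6)$. They therefore differ by $o(\delta^4)$. Hence $J'\le J$, and by symmetry $J'=J$. Since $J$ is strictly increasing in $b>0$, we conclude that $b=b'$. $\square$

## VI. FROM RECORDINGS TO REGIONS OF ATTRACTION

**Corollary 1 (Critical Recording Length).** *Let $\varepsilon\to0$, with $n,T$ satisfying (2) and any diffuse montages.*

*(i) If $T/T_*\to0$, every bistable $\theta\in\Theta_0$ has a globally stable twin such that the two error probabilities of any test between them sum to at least $1-o(1)$.*

*(ii) If $T/T_*$ stays bounded, no estimator of $a-\gamma_0$ or of $\nu$ is uniformly consistent on any neighborhood of a bistable $\theta\in\Theta_0$.*

*(iii) If $T/T_*\to\infty$ and $n,\varepsilon$ are known, both quantities can be estimated consistently, uniformly on compact sets of bistable parameters. Bistability can be decided with vanishing error on compact subsets of $\Theta_0$ on which $\sigma+a^2b\ne0$.*

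*Proof.* For (i), apply Theorem 1(i) with $u$ satisfying (7).

For (ii), fix $u>0$ so small that, for small $\varepsilon$, $\theta_u$ is bistable, lies in the neighborhood, and the bound of Theorem 1(i) is below $1/2$. The numbers $a-\gamma_0$ and $\nu$ are the smaller roots of $f$ and $f+|C|$. In the limit, the twin replaces $f(\eta)$ by $f(\eta)-u\eta^2$, so both roots increase by a fixed amount. A uniformly consistent estimator would therefore give a test with vanishing errors, which is impossible.

Part (iii) follows from Theorem 2 and continuity. $\square$

These statements apply to every training method. Suppose that a method returns a seizure-prone model with high probability when given a recording of length $o(T_*)$ from a bistable network. It then does so with nearly the same probability for the twin, which has no seizure state. Enlarging the model class does not help, since the larger class still contains both networks. Even a readout with access to every population needs $nT\gtrsim\varepsilon^{-8}$, by Theorem 1(ii).

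We do not conclude that the model trained in [1] is wrong. That experiment uses real data and a trainable network and readout, and our constants are not explicit. Our results show that, in the weak-noise regime, an accurate fit to a recording of length $o(T_*)$ is not evidence of a seizure state.

## VII. CONCLUDING REMARKS

For complete networks of identical oscillators with $|C|<|\sigma|$, weak noise, polynomially bounded size and diffuse electrodes, we have found the order of the recording length at which resting activity reveals bistability. When $n\lesssim\varepsilon^{-2}$, the sixth cumulant of the network average supplies the decisive coefficient at the optimal order. For larger networks, a component of the autocovariance with relative weight of order $\varepsilon^8$ does so.

The analysis concerns passive recordings at a fixed distance from linear instability. It remains open how much probing stimuli, such as those proposed in [2], shorten the required recording, and what the sharp length is for heterogeneous networks.

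## APPENDIX

*Proof of Lemma 1.* The coupling matrix $A=\frac Cn(\mathbf 1\mathbf 1^\top-I)$ has norm at most $|C|$. Hence

$$\frac12\frac d{dt}\|z\|^2\le\sum_k\big(f(|z_k|^2)+|C|\big)|z_k|^2 .$$

This gives the ball in (i). It also gives (ii), since $\max f=\sigma+a^2b$.

Let $c_0\ge0$ be the largest eigenvalue of $A$. In the rotating frame, the network is the gradient flow of

$$U(z)=\sum_kU_1(|z_k|^2)+\tfrac12z^*(c_0I-A)z,\qquad U_1'=-\tfrac12(f+c_0).$$

In the bistable case, $U_1$ has a strict local minimum at $\eta_+=a+\sqrt{a^2+(\sigma+c_0)/b}$. Consider the compact set of states with $Az=c_0z$ and $|z_k|^2=\eta_+$ for all $k$. It is nonempty: take equal phases if $C\ge0$, and equally spaced phases if $C<0$. The function $U$ is constant on this set and strictly larger at all other nearby points, so the set is Lyapunov stable. In the original frame, it consists of periodic orbits. $\square$

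*Proof of Lemma 2.* By (4) and (5), the confined drift is $-\nabla U$ for a potential with $\kappa I\preceq\nabla^2U\preceq KI$. The Bakry–Émery criterion [16] gives a spectral gap of at least $\kappa$ and a logarithmic Sobolev inequality whose constant depends only on $\kappa$. The gap and the Markov property give (iii). The logarithmic Sobolev inequality gives (ii) by [17], as well as sub-Gaussian tails for the centered Lipschitz functions $w_k$.

The matrix $e^{-t\Lambda}=e^{-st}I+(e^{-\lambda t}-e^{-st})\mathbf 1\mathbf 1^\top/n$ has absolute row sums at most $2e^{-2\kappa t}$. When the two stationary processes are driven by the same noise,

$$w(t)-w^0(t)=\frac12\int_{-\infty}^te^{-(t-t')\Lambda}\,\nabla\tilde H(w(t'))\,dt' .$$

Now (5) and Minkowski's inequality give (iv).

For (i), start the confined equation at time $-1/\delta$, either from $0$ or from $\pi$. Let $\hat w$ solve the linear equation with the same initial value and noise. Variation of constants and $|\nabla\tilde h(w)|\le\kappa|w|$ give

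$$\sup_{k,t}|w_k(t)|\le2\sup_{k,t}|\hat w_k(t)|$$

on $[-1/\delta,T]$. The supremum of $|\hat w_k|$ over a unit time interval has uniformly sub-Gaussian tails. By (2) and a union bound, $\delta|w_k(t)|^2<\rho$ for all $k,t$ outside an event of probability $e^{-c/\delta}$. Outside that event, the solutions of the original and confined equations started from $0$ coincide.

It remains to compare the two confined solutions. Driven by the same noise, they approach each other at rate $\kappa$. Their mean squared distance at time $-1$ is thus at most $Kne^{-2\kappa/\delta}$. Since the drift is Lipschitz, Girsanov's theorem bounds the relative entropy between the time-one transition laws from $x$ and $x'$ by $K\|x-x'\|^2$. By Pinsker's inequality, the laws at time $0$, and hence on $[0,T]$, are within total variation distance $e^{-c/\delta}$. $\square$

## REFERENCES

[1] Y. Qin, A. El-Gazzar, D. S. Bassett, F. Pasqualetti, and M. van Gerven, "Analytical characterization of epileptic dynamics in a bistable system," *IEEE Conference on Decision and Control*, 2024. arXiv:2404.03409.

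[2] S. N. Kalitzin, D. N. Velis, and F. H. Lopes da Silva, "Stimulation-based anticipation and control of state transitions in the epileptic brain," *Epilepsy & Behavior*, vol. 17, 2010.

[3] O. Benjamin et al., "A phenomenological model of seizure initiation suggests network structure may explain seizure frequency in idiopathic generalised epilepsy," *Journal of Mathematical Neuroscience*, vol. 2, 2012.

[4] J. Creaser, K. Tsaneva-Atanasova, and P. Ashwin, "Sequential noise-induced escapes for oscillatory network dynamics," arXiv:1705.08462, 2017.

[5] Z. Liu, Y. Qin, M. van Gerven, and O. Stursberg, "Synchronization and control in bistable oscillator networks: Towards epilepsy regulation," *IEEE Control Systems Letters*, vol. 9, 2025.

[6] X. Zhao and Y. Qin, "Control of seizure dynamics in a bistable system with pulsatile inputs," arXiv:2610.40178, 2026.

[7] A. Hartoyo, P. J. Cadusch, D. T. J. Liley, and D. G. Hicks, "Parameter estimation and identifiability in a neural population model for electro-cortical activity," *PLoS Computational Biology*, 2019.

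[8] C. Boettiger and A. Hastings, "Quantifying limits to detection of early warning for critical transitions," *Journal of the Royal Society Interface*, 2012.

[9] M. Costa, K. Hoshisashi, F. Morone, T. Rogers, and P. Barucca, "Fundamental limits of stability inference in high-dimensional complex systems," arXiv:2606.23644, 2026.

[10] E. Nozari et al., "Macroscopic resting-state brain dynamics are best described by linear models," *Nature Biomedical Engineering*, vol. 8, 2024.

[11] S. Ahmed and E. Nozari, "On the linearizing effect of spatial averaging in large-scale populations of homogeneous nonlinear systems," *IEEE Conference on Decision and Control*, 2022.

[12] L. Sharrock, N. Kantas, and G. A. Pavliotis, "Efficient online learning in interacting particle systems," arXiv:2602.20875, 2026.

[13] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Mathematical Statistics and Learning*, vol. 2, 2019.

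[14] J. Glimm and A. Jaffe, *Quantum Physics: A Functional Integral Point of View*, 2nd ed. Springer, 1987.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[17] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Mathematical Research Letters*, vol. 1, 1994.
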